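# MINIMAX AND EFFICIENT ESTIMATION OF A DISTRIBUTION FITTED TO GIVEN MARGINALS

Claude

*Autonomous unpublished manuscript*

Proportional fitting replaces a distribution $\mu$ by its $I$-projection $\nu^*$ on the set of distributions with given marginals. Rüschendorf asked in 1995 for an asymptotic theory when $\mu$ is continuous and is known only through a sample. We give such a theory on $[0,1]^k$, for any family of possibly overlapping marginals, when the densities of $\mu$ and $\nu^*$ are bounded away from zero and infinity. Let the density of $\mu$ be Hölder of order $s>0$, and let the largest prescribed marginal have dimension $d$. Then, for every bounded measurable $f$ whose integral is not determined by the marginals, the minimax rate for estimating $\int f\,d\nu^*$ is $n^{-1/2}+n^{-4s/(4s+d)}$. The exponent does not involve $k$. For $s>d/4$ we obtain efficient estimators and a functional central limit theorem.

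For two complementary marginals we also allow the marginal densities of $\mu$ to have a lower order $t\le s$, while the density of $\mu$ relative to their product has order $s$. Efficient estimation is then possible if $s+t>d/2$, and the rate $n^{-1/2}$ is unattainable if $s+t<d/2$. For $t=0$ the minimax exponent is $\min(1/2,s/d)$.

*AMS subject classifications.* 62G05, 62G20, 62C20, 62B10.

*Key words and phrases.* $I$-projection, proportional fitting, overlapping marginals, minimax rate, efficiency, $U$-statistics.

## 1. Introduction

Deming and Stephan (1940) devised iterative proportional fitting in order to reconcile a sample with population marginals known from another source. If the sample comes from a distribution $\mu$ with different marginals, the quantity being estimated is the $I$-projection $\nu^*$ of $\mu$ on the marginal constraints [cf. Csiszár (1975)]. The large-sample theory is classical for a fixed contingency table [Ireland and Kullback (1968)] and for finitely many moment constraints [Haberman (1984)].

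Rüschendorf (1995) proved convergence of the fitting algorithm for a known bivariate density under regularity conditions. In his final remarks he pointed to overlapping marginals, and he left open the statistical problem in which $\mu$ is unknown. Infinitely many constraints are then imposed on a finite sample. It is not evident whether $\int f\,d\nu^*$ can still be estimated at the rate $n^{-1/2}$, or how the answer depends on the number of variables.

Later work concerns neighboring questions. Bickel, Ritov and Wellner (1991) constructed efficient estimators when $\mu$ already has the prescribed marginals, so that the weight $d\nu^*/d\mu$ is known to equal 1. Albertus and Berthet (2019) and Liu, Mehta, Pal and Harchaoui (2024) study fitting to finitely many categories, and Duan, Lyu and Powell (2026) study the scaling of large random matrices. Belomestny and Schoenmakers (2025) obtain optimal nonparametric rates for the potentials of a two-marginal Schrödinger problem from simulations of the reference process. In statistical entropic transport [e.g., Mena and Niles-Weed (2019)] the kernel is known and the marginals are sampled, which is the reverse of our situation.

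In this paper we determine the minimax rate for $\int f\,d\nu^*$ over Hölder classes, and we construct estimators that are efficient above the critical smoothness. We assume that the densities of $\mu$ and $\nu^*$ are bounded above and below. No smoothness is asked of $f$ or of the prescribed marginals. The rate depends on the family of marginals only through the dimension $d$ of its largest member. In any fixed number of variables, for example, Hölder order greater than $1/4$ suffices for efficiency when all univariate marginals are fitted, and order greater than $1/2$ suffices when all bivariate marginals are fitted.

The exponent $4s/(4s+d)$ is familiar from integral functionals of a density of $d$ variables [Bickel and Ritov (1988), Birgé and Massart (1995)]. The boundary $s+t=d/2$ is familiar from doubly robust functionals [Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), Liu, Mukherjee, Newey and Robins (2017)]. We borrow from this literature the plan of estimating a truncated Taylor polynomial by $U$-statistics; see especially Kerkyacharian and Picard (1996), Robins, Li, Tchetgen and van der Vaart (2008) and Koltchinskii and Li (2023).

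Our functional, however, is implicit and nonlocal, and it depends on a density of $k$ variables. At the resolution required, almost all cells of a $k$-dimensional grid may be empty. Two facts overcome this. First, the $I$-projection is holomorphic for a norm that measures only the marginals of the absolute value of a perturbation (Propositions 2.1 and 2.2). Second, an operator that is bounded for this norm has a Hilbert–Schmidt norm governed by the number of cells in a single marginal (Lemma 4.1).

## 2. The $I$-projection as a function of the density

Unless another measure is shown, integrals and $L^a$-norms refer to Lebesgue measure on $[0,1]^k$. Let $\mathscr S$ be a family of subsets of $\{1,\dots,k\}$ that is closed under taking subsets, and put
$$d=\max_{A\in\mathscr S}|A|\ge1 .$$
The operator $e_T$ integrates out the variables with indices in $T$. We write $e_i=e_{\{i\}}$ and $M_A=e_{A^c}$. Marginal densities $r_A$, $A\in\mathscr S$, are prescribed. The set $\mathscr M$ of probability densities $q$ with $M_Aq=r_A$ for all $A\in\mathscr S$ is assumed nonempty.

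Let $F_2$ and $F$ be the spaces of sums $\sum_{A\in\mathscr S}u_A(x_A)$ with square integrable and with bounded terms, respectively. The orthogonal projection on $F_2$ is
$$H=\sum_{A\in\mathscr S}M_A\prod_{i\in A}(1-e_i).$$
It is a linear combination of the $M_A$, $A\in\mathscr S$, and $M_AH=M_A$ for these $A$. Hence $F=F_2\cap L^\infty$. The function $r=Hq$ is the same for all $q\in\mathscr M$, and an integrable $q\ge0$ belongs to $\mathscr M$ exactly when $Hq=r$.

Write $I(q|p)=\int q\ln(q/p)$. Suppose that $p\geq 0$ and that $q=pe^u\in\mathscr M$ for a real $u\in F$. Then $I(q'|p)=I(q'|q)+\int ur$ for all $q'\in\mathscr M$. Thus $q$ is the unique $I$-projection of $p$ on $\mathscr M$, and we denote it by $q_p$. In particular,
$$q_{pe^v}=q_p\qquad\text{for real } v\in F. \tag{2.1}$$

We call $p$ *$B$-regular* if such a $u$ exists and both $p$ and $q_p$ take values in $[1/B,B]$. The existence of $u$ is automatic when $p$ has an $I$-projection $q$ and both obey these bounds. Indeed, put $u=\ln(q/p)$ and vary $q$ in the direction $u-Hu$; this gives $u=Hu$.

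For nonoverlapping marginals the bound on $q_p$ is also automatic. Let the maximal sets of $\mathscr S$ partition the coordinates into $b$ blocks, and let $p$ and the prescribed densities $r_1,\dots,r_b$ take values in $[1/B,B]$. By Carlier and Laborde (2020), there are functions $a_i$, bounded away from zero and infinity, with $p\bigotimes_i(a_ir_i)\in\mathscr M$. The marginal equations place each $a_i\prod_{l\ne i}\int a_lr_l$ in $[1/B,B]$, and therefore also $\prod_l\int a_lr_l$. It follows that $p$ is $B^{3b}$-regular.

For a bounded measurable $f$ and a regular $p$, define
$$\theta_f(p)=\int fq_p,\qquad \psi_{p,f}=\frac{q_p}{p}\,(f-\Pi_pf), \tag{2.2}$$
where $\Pi_p$ is the orthogonal projection on $F_2$ in $L^2(q_p)$. We usually drop the index $f$. Note that $H(p\psi_p)=0$, and in particular $\int p\psi_p=0$.

We first need a uniform bound for $\Pi_p$. The $L^2$ theory of such weighted decompositions is in Stone (1994). In this section, constants depend only on $B$ and $k$.

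**Proposition 2.1.** *If $q$ is measurable and $1/B\le q\le B$, then $L_qv=H(qv)$ defines a bijection of $F$, and $\|v\|_\infty\le C\|L_qv\|_\infty$.*

*Proof.* It suffices to treat real functions. Since $\int vL_qv\ge\|v\|_2^2/B$, the operator $L_q$ is invertible on $F_2$. Let $v\in F_2$ and $L_qv=g$ with $\|g\|_\infty\le1$. We show by induction on $|A|$ that
$$\|M_A(v^2)\|_\infty\le C\qquad\text{for every }A\subset\{1,\dots,k\}. \tag{2.3}$$
The case $A=\{1,\dots,k\}$ is the assertion.

Write $v=v'+v''$ with $v'=\prod_{i\in A}(1-e_i)v$. Then $v''$ is a signed sum of the functions $e_Tv$ with $\emptyset\ne T\subset A$; it vanishes if $A=\emptyset$. Jensen's inequality gives $M_A((e_Tv)^2)\le M_{A\setminus T}(v^2)$. By the induction hypothesis, $M_A(v''^2)\le C$.

The function $v'$ is a sum of functions of $x_{A'}$ with $A\subset A'\in\mathscr S$, since the other terms of $v$ are annihilated. Therefore $\chi v'\in F_2$ for every bounded function $\chi$ of $x_A$. Testing $L_qv=g$ against these functions yields $M_A(qvv')=M_A(gv')$ a.e. Consequently
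$$B^{-1}M_A(v'^2)\le M_A\big((1+B|v''|)\,|v'|\big)\le C\big(M_A(v'^2)\big)^{1/2}.$$
This bounds $M_A(v'^2)$ and proves (2.3). □

Let $X$ be the complex Banach space of measurable functions with finite norm
$$\|g\|_*=\max_{A\in\mathscr S}\big\|M_A|g|\big\|_\infty .$$
We have $\|g\|_1\le\|g\|_*\le\|g\|_\infty$, $\|gv\|_*\le\|g\|_*\|v\|_\infty$ and $\|Hg\|_\infty\le C\|g\|_*$. A function $\psi$ is called the gradient of a functional at a point if the derivative there is $g\mapsto\int g\psi$.

The next argument follows the differential approach of Carlier and Laborde (2020). The important point is the choice of norm.

**Proposition 2.2.** *There is $\delta_0>0$ with the following property. Let $p_0$ be $B$-regular, let $\|f\|_\infty\le1$, and put $U=\{p\in X:\|p-p_0\|_*<\delta_0\}$.*

(a) *There is a holomorphic map $p\mapsto u_p$ from $U$ to the complexification of $F$ such that $H(pe^{u_p})=r$ and $\|u_p-u_{p_0}\|_\infty\le C\|p-p_0\|_*$. If $p\ge0$, then $u_p$ is real and $q_p=pe^{u_p}$.*

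(b) *The functional $\theta(p)=\int fpe^{u_p}$ is holomorphic on $U$. Its gradient $\psi_p$ is a holomorphic map from $U$ to $L^\infty$, is bounded by $C$, and agrees with (2.2) at regular points.*

*Proof.* (a) Put $q=q_{p_0}=p_0e^{u_0}$ and consider the map
$$v\mapsto v-L_q^{-1}\big(H(pe^{u_0+v})-r\big)$$
on the ball $\|v\|_\infty\le\eta\le1$ of the complexified space $F$. Its value at $0$ has norm at most $C\|p-p_0\|_*$. By Proposition 2.1, its derivative has norm at most
$$C\|q-pe^{u_0+v}\|_*\le C(\delta_0+\eta).$$
Choose first $\eta$ and then $\delta_0$ small. The map then preserves the ball and contracts it by the factor $1/2$. Its iterates from $0$ are holomorphic in $p$, are real for real $p$, and converge uniformly. Their limit defines $u_p-u_0$.

(b) The same estimate shows that $L_{pe^{u_p}}$ has a uniformly bounded inverse on $F$. Put $v_p=L_{pe^{u_p}}^{-1}H(fpe^{u_p})$, and let $\dot u$ be the derivative of $u_p$ in the direction $g$. Then
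$$H\big((f-v_p)pe^{u_p}\big)=0,\qquad H\big(ge^{u_p}+pe^{u_p}\dot u\big)=0 .$$
Test the first equation against $\dot u$ and the second against $v_p$. This gives $\int fpe^{u_p}\dot u=-\int v_pge^{u_p}$. The gradient is therefore $e^{u_p}(f-v_p)$, which has the stated properties. □

By Cauchy's estimates, the symmetric multilinear forms $D^j\theta(p)$ satisfy
$$|D^j\theta(p)[g_1,\dots,g_j]|\le C_j\|g_1\|_1\prod_{i=2}^j\|g_i\|_*\qquad\text{if }\|p-p_0\|_*\le\delta_0/2. \tag{2.4}$$

## 3. Rates of convergence and efficiency

Let $Z_1,\dots,Z_n$ be independent observations with unknown density $p$. For a class $\mathscr P$ of densities put
$$R_n(f,\mathscr P)=\inf_{T_n}\sup_{p\in\mathscr P}\big(E_p(T_n-\theta_f(p))^2\big)^{1/2},$$
where the infimum is over all estimators. If $f\in F$, then $\theta_f=\int fr$ is known in advance.

For $s>0$, let $\|g\|_{C^s}$ be the maximum of the supremum norms of the derivatives of order less than $s$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$. Our first model is the class $\mathscr P_s$ of probability densities satisfying the following condition:

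(B1) $p$ is $B$-regular and $\|p\|_{C^s}\le B$.

A member of a model is called *interior* if it satisfies the defining conditions with a smaller constant $B$. We assume that $\mathscr P_s$ has an interior member.

**Theorem 3.1.** *Let $s>0$ and let $f$ be bounded and measurable.*

(a) *There is an estimator $\hat\theta_n(f)$, linear in $f$ and equal to $\int fr$ for $f\in F$, such that*
$$\sup_{p\in\mathscr P_s}E_p\Big(\hat\theta_n(f)-\theta_f(p)-\frac1n\sum_{i=1}^n\psi_{p,f}(Z_i)\Big)^2\le C\|f\|_\infty^2\,n^{-8s/(4s+d)}. \tag{3.1}$$
*The constant depends only on $B$, $k$ and $s$.*

(b) *For every $f\notin F$, as $n\to\infty$,*
$$R_n(f,\mathscr P_s)\asymp n^{-1/2}+n^{-4s/(4s+d)}.$$

At an interior point, every smooth centered function is the score of a submodel. Hence $\psi_p$ is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient [van der Vaart (1998), Lemma 25.23]. This gives the following consequence of (3.1).

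**Corollary 3.2.** *If $s>d/4$ and $p\in\mathscr P_s$, then*
$$\sqrt n\,\big(\hat\theta_n(f)-\theta_f(p)\big)\to N\Big(0,\int\frac{q_p^2}{p}(f-\Pi_pf)^2\Big)$$
*in distribution. The estimator is efficient at every interior point.*

The convergence also holds for $\nu^*$ as a process. Let $\mathscr G$ be a countable, uniformly bounded class of functions whose $L^1$ bracketing numbers grow at most polynomially in $1/\varepsilon$. Choose $f_n\in\mathscr G$ for each $f\in\mathscr G$ so that $\|f_n-f\|_1\le1/n$ and the set of all $f_n$ has size polynomial in $n$.

**Theorem 3.3.** *If $s>d/4$ and $p\in\mathscr P_s$, then the process $\sqrt n(\hat\theta_n(f_n)-\theta_f(p))$, $f\in\mathscr G$, converges weakly in $\ell^\infty(\mathscr G)$. The limit is a tight centered Gaussian process with covariance $\int p\,\psi_{p,f}\psi_{p,f'}$.*

Taking indicators of boxes with rational corners, we obtain an estimator of the distribution function of $\nu^*$ with uniform error $O_P(n^{-1/2})$.

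By (2.1), part of $p$ has no effect on $\nu^*$, and one may wish to assume less about that part. We study this in the two-marginal setting of Rüschendorf (1995). Split the variables into two blocks $x$ and $y$, the larger of dimension $d$. Prescribe their densities $r_1,r_2$, with values in $[1/B,B]$, where $B>1$. Write
$$p(x,y)=h(x,y)p_1(x)p_2(y),$$
where $p_1,p_2$ are the marginals of $p$. For $s>0$ and $0\le t\le s$, let $\mathscr P_{s,t}$ be defined by the following condition:

(B2) $h,p_1,p_2$ take values in $[1/B,B]$, $\|h\|_{C^s}\le B$ and, if $t>0$, $\|p_i\|_{C^t}\le B$ for $i=1,2$.

For $t=0$ the marginals of $p$ are merely measurable. Both $p$ and $h$ are $B^6$-regular, with $\theta(p)=\theta(h)$ and $\psi_p=\psi_h/(p_1\otimes p_2)$.

**Theorem 3.4.** *In this two-marginal setting, let $f\notin F$ be bounded and measurable.*

(a) *If $s+t>d/2$, then $R_n(f,\mathscr P_{s,t})\asymp n^{-1/2}$. The rate is attained by an estimator that is asymptotically linear with influence function $\psi_p$ at every $p\in\mathscr P_{s,t}$, and hence efficient at interior points.*

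(b) *If $s+t<d/2$, then $R_n(f,\mathscr P_{s,t})\ge c\,n^{-2(s+t)/(2(s+t)+d)}$ for some $c>0$ and all large $n$. In particular, the rate $n^{-1/2}$ is unattainable.*

(c) *For every $s>0$, $R_n(f,\mathscr P_{s,0})=n^{-\min(1/2,\,s/d)+o(1)}$.*

## 4. Proofs and final remarks

Put $\beta=s/d$ and $\alpha=t/d$. We may assume that $\|f\|_\infty\le1$ and that $n$ is large.

For $m\ge1$, let $J=\lceil m^{1/d}\rceil$ and divide the cube into $J^k$ congruent cells. Let $V_m$ consist of the functions that are, on each cell, polynomials of degree at most $\lfloor s\rfloor$ in each variable. We call $m$ the *resolution*. Up to a constant, it is the number of cells in a largest marginal.

The orthogonal projection on $V_m$ has the form $P_mg=\int g(z)K_z\,dz$, where $K_z$ vanishes outside the cell of $z$ and $|K_z|\le CJ^k$. Thus $|P_mg|$ is at most $C$ times the cell average of $|g|$. So $P_m$ is bounded, uniformly in $m$, on $L^1$, $L^2$, $L^\infty$ and $X$. Moreover,
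$$\|K_z\|_*\le Cm,\qquad \|g-P_mg\|_\infty\le C\|g\|_{C^s}\,m^{-\beta}. \tag{4.1}$$
The next two lemmas hold for any fixed polynomial degree.

**Lemma 4.1.** *Let $W$ be a linear map from $V_m$ to a Hilbert space, with $\|Wg\|\le\|g\|_*$. Then $\int\|WK_z\|^2\,dz\le Cm$.*

*Proof.* For $A\in\mathscr S$, an *$A$-slab* is the union of all cells with a given projection on the coordinates in $A$. It has volume $J^{-|A|}$. The function $M_A|K_z|$ is at most $CJ^{|A|}$ and vanishes outside the $A$-slab of $z$.

Draw $J^d$ independent uniform points $z_l$. Given $z_l$, the expected number of points in its $A$-slab is at most $2J^{d-|A|}$. Retain $z_l$ if, for every $A\in\mathscr S$, this number is at most $4|\mathscr S|J^{d-|A|}$. By Markov's inequality, the conditional probability of retention given $z_l$ is at least $1/2$.

Let $g$ be the sum of $\pm K_{z_l}$ over the retained points, with independent fair signs. No $A$-slab contains more than $4|\mathscr S|J^{d-|A|}$ retained points. Hence $\|g\|_*\le CJ^d$ for every outcome. Averaging first over the signs, we get
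$$\tfrac12J^d\int\|WK_z\|^2\,dz\le E\|Wg\|^2\le CJ^{2d}.$$
Since $J^d\le2^dm$, the lemma follows. □

**Lemma 4.2.** *Let $\Lambda$ be a multilinear form on $X\times V_{m_2}\times\dots\times V_{m_j}$ with*
$$|\Lambda[g_1,\dots,g_j]|\le C\|g_1\|_1\prod_{i\ge2}\|g_i\|_*. \tag{4.2}$$
*Then the form $\Lambda[g_1,P_{m_2}g_2,\dots,P_{m_j}g_j]$ has a bounded kernel $\kappa(z_1,\dots,z_j)$. For $T\subset\{2,\dots,j\}$ and almost all values of the variables outside $T$,*
$$\int|\kappa|^2\,dz_T\le C'\prod_{i\in T}m_i\prod_{i\ge2,\ i\notin T}m_i^2 .$$

*Proof.* By duality, $\Lambda=\int g_1\Psi[g_2,\dots,g_j]$ for a multilinear map $\Psi$ into $L^\infty$. Fix versions of $\Psi$ on bases of the finite-dimensional spaces $V_{m_i}$. Then, for almost every $z_1$, the bound $|\Psi[g_2,\dots,g_j](z_1)|\le C\prod\|g_i\|_*$ holds for all arguments simultaneously.

The kernel is $\Psi[K_{z_2},\dots,K_{z_j}](z_1)$. Use (4.1) for the arguments outside $T$. Apply Lemma 4.1 successively to the arguments in $T$, taking as Hilbert space the $L^2$-space of the variables already integrated. □

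We recall Hoeffding's decomposition. A polynomial $Q(p)=\sum_{j\le N}\int\kappa_j\,p^{\otimes j}$ with bounded kernels is estimated without bias by the corresponding sum $\hat Q$ of $U$-statistics. For a sample of size $n$,
$$\hat Q-Q(p)=\frac1n\sum_{i=1}^n\Big(\nabla Q(p)(Z_i)-\int p\,\nabla Q(p)\Big)+\sum_{j=2}^NU_j, \tag{4.3}$$
where $U_j$ is a completely degenerate $U$-statistic of order $j$.

A *reduced kernel of order $j$* is obtained from one of the kernels of $Q$ by integrating all but $j$ of its variables against $p$. The kernel of $U_j$ is a linear combination of reduced kernels of order at most $j$, with coefficients depending only on $N$. For fixed $N$ and bounded $p$,
$$EU_j^2\le Cn^{-j}\max\{\|\kappa\|_2^2:\ \kappa\text{ is a reduced kernel of order }j\}. \tag{4.4}$$

**Proof of Theorem 3.1(a).** Divide the sample into two nearly equal halves. One half supplies a pilot estimate $\hat p$, and the other supplies a statistic $\hat Q$. Then exchange the halves and average the two results, with weights proportional to the sizes of the samples used for $\hat Q$. It suffices to prove (3.1) for one of the two results, with the average of $\psi_p$ taken over the corresponding half.

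*The pilot.* Form a histogram with about $n^{1/4}$ congruent cubical cells. Let $\hat p$ be a point nearest to it in a fixed finite $1/n$-net of $\mathscr P_s$ for the supremum norm. Hoeffding's inequality and the Hölder condition give a $\gamma>0$ such that
$$\|\hat p-p\|_\infty\le Cn^{-\gamma} \tag{4.5}$$
outside an event whose probability is $O(n^{-a})$ for every $a$, uniformly in $p$. We now condition on $\hat p$.

Fix $N\ge\max(4,1/\gamma)$, and let $T$ be the Taylor polynomial of degree $N$ of $\theta$ at $\hat p$. By (2.4), all derivatives of $T$ satisfy (4.2), uniformly on bounded subsets of $X$ and uniformly in $\hat p$. Furthermore,
$$|T(p)-\theta(p)|+\|\nabla T(p)-\psi_p\|_\infty\le C\|\hat p-p\|_\infty^N. \tag{4.6}$$
This follows from Proposition 2.2 if $\|\hat p-p\|_\infty\le\delta_0/2$, and from boundedness of the left side otherwise. By (4.5), the left side has mean square $O(n^{-2})$.

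*Truncation.* Put
$$m=n^{2/(4\beta+1)},\qquad m_0=\min(m,n),\qquad m_1=\sqrt{mm_0}.$$
Define the following linear functions of $p$:
$$\bar p=P_{m_0}p,\qquad g=p-\bar p,\qquad g_1=P_{m_1}p-\bar p,\qquad g_2=P_mp-\bar p .$$
With all derivatives evaluated at $\bar p$, let
$$\begin{aligned}Q(p)=T(\bar p)+DT[g]&+\tfrac12D^2T[g_2,g_2]+D^2T[g-g_2,g_2]\\&+\tfrac16D^3T[g_1,g_1,g_1]+\tfrac12D^3T[g-g_1,g_1,g_1].\end{aligned} \tag{4.7}$$
This is a polynomial in $p$, and $\hat Q$ is its unbiased estimator. The construction is linear in $f$. If $f\in F$, then $\theta$, $T$ and $Q$ all equal the constant $\int fr$.

Compare (4.7) with the third-order expansion of $T(\bar p+g)$. By (4.1),
$$|Q(p)-T(p)|\le C\big(m_0^{-4\beta}+m^{-2\beta}+m_0^{-\beta}m_1^{-2\beta}\big)\le Cm^{-2\beta}, \tag{4.8}$$
where the last step uses $m\le m_0^2$.

*Variance.* Expanding (4.7) gives a constant and a bounded number of terms $\Lambda[A_1p,\dots,A_lp]$, where $\Lambda$ is symmetric and satisfies (4.2). The arguments can be ordered so that $A_1$ is the identity or one of the projections, and $A_2,\dots,A_l$ all equal $P_{m_0}$ except for either one $P_m$ or at most two $P_{m_1}$.

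Passing to a reduced kernel fixes some of the arguments at uniformly bounded functions. By symmetry, the remaining form satisfies (4.2) with its first remaining argument in the distinguished place. A projection in that place may be absorbed into the form, since it is bounded on $L^1$.

Lemma 4.2 therefore shows that reduced kernels of order 1 are uniformly bounded. Since $m_1^2=mm_0$, it also shows that those of order $j\ge2$ satisfy $\|\kappa\|_2^2\le Cm\,m_0^{j-2}$. By (4.4),
$$\sum_{j\ge2}EU_j^2\le Cm/n^2. \tag{4.9}$$

If $\beta<1/4$, then the first-order term of (4.3) and the average of $\psi_p$ both have mean square $O(1/n)=O(m/n^2)$.

If $\beta\ge1/4$, then $m_0=m_1=m$ and $g_1=g_2=0$. In this case
$$DQ(p)[v]=DT(\bar p)[v]+D^2T(\bar p)[P_mv,\,p-\bar p],$$
so that
$$\|\nabla Q(p)-\nabla T(p)\|_\infty\le Cm^{-\beta}. \tag{4.10}$$
By (4.6), the first-order term then differs from the average of $\psi_p$ by a quantity of mean square $O(m^{-2\beta}/n+n^{-2})$.

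Finally, $m^{-4\beta}=m/n^2=n^{-8s/(4s+d)}$ and $1/n\le m^{-2\beta}$. Together with (4.6), (4.8) and (4.9), this proves (3.1) in both cases. □

**Proof of Theorem 3.3.** We use the Rosenthal inequality for completely degenerate $U$-statistics [Giné, Latała and Zinn (2000), Section 2, combined with decoupling as in de la Peña and Giné (1999)]. If $U_j$ has symmetric kernel $\kappa$ and $a\ge2$, it gives
$$(E|U_j|^a)^{1/a}\le C_{a,j}\,n^{-j}\max_{0\le b\le j}n^{b/a+(j-b)/2}\,\big\|E(\kappa^2\mid Z_1,\dots,Z_b)\big\|_\infty^{1/2}.$$

Here $\beta>1/4$, so all projections have resolution $m$, and $m/n$ is a negative power of $n$. By Lemma 4.2, the conditional expectation is at most $Cm^{j-1+b}$. If $a$ is so large that $n^{1/a}\sqrt{m/n}\le1$, it follows that
$$(E|U_j|^a)^{1/a}\le Cn^{-1/2}(m/n)^{(j-1)/2}.$$

Combine this with (4.6), (4.8) and (4.10). Given a pilot satisfying (4.5), the remainder in (3.1) for one half of the sample has $L^a$-norm at most $C_an^{-1/2-\eta}$, where $\eta>0$ does not depend on $a$ or $f$. A union bound over the polynomially many $f_n$ now yields
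$$\sup_{f\in\mathscr G}\Big|\hat\theta_n(f_n)-\theta_f(p)-\frac1n\sum_i\psi_{p,f_n}(Z_i)\Big|=o_P(n^{-1/2}).$$

By Proposition 2.1, $\Pi_p$ is bounded on $L^\infty$. Being self-adjoint in $L^2(q_p)$, it is also bounded on $L^1$. The same is therefore true of $f\mapsto\psi_{p,f}$. Every bounded operator on $L^1$ is dominated by a positive operator of the same norm [Chacon and Krengel (1964)]. Hence an $L^1$ bracket of size $\varepsilon$ is mapped into one of size $C\varepsilon$.

The uniformly bounded class $\{\psi_{p,f}:f\in\mathscr G\}$ thus has polynomial $L^2$ bracketing numbers, and it is a Donsker class [van der Vaart (1998), Theorem 19.5]. Since $\|\psi_{p,f_n}-\psi_{p,f}\|_2\to0$ uniformly in $f$, asymptotic equicontinuity allows us to replace $f_n$ by $f$ in the average. □

One construction gives all the lower bounds. It compares two priors with matching moments, as in Cai and Low (2011), and it uses the invariance (2.1).

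**Lemma 4.3.** *Let $f\notin F$. Let $\mathscr P$ be either $\mathscr P_{s,t}$, or $\mathscr P_s$ with the convention $\alpha=\beta$. Then $R_n(f,\mathscr P)\ge cn^{-1/2}$ for large $n$. Suppose further that $j\ge2$ is even, that $(j-1)\alpha\le\beta$, and that $\rho=\beta+(j-1)\alpha<1/2$. Then, for large $n$,*
$$R_n(f,\mathscr P)\ge c\,n^{-j\rho/(j-1+2\rho)}.$$

*Proof.* Let $p_0$ be an interior point; for $\mathscr P_{s,t}$ take $p_0=1$. Put $\Delta(p)=\theta(p)-\theta(p_0)$.

Consider priors $\pi_0,\pi_1$ on $\mathscr P$, and let $\chi^2$ be the chi-square divergence of the law of the sample under $\pi_1$ from its law under $\pi_0$. If an estimator has maximal root mean square error $R$, the Cauchy–Schwarz inequality gives
$$|E_{\pi_1}\Delta|\le R+(1+\chi^2)^{1/2}\big(R+(E_{\pi_0}\Delta^2)^{1/2}\big). \tag{4.11}$$

Since $f\notin F$, the function $\psi_{p_0}$ is not zero. Choose a smooth $\sigma$ with $|\sigma|\le1$, $\int p_0\sigma=0$ and $\int p_0\sigma\psi_{p_0}\ne0$. Applying (4.11) to point masses at $p_0$ and $p_0(1+n^{-1/2}\sigma)$ proves the first assertion.

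*The alternatives.* Fix $A\in\mathscr S$ with $|A|=d$. Put $J=\lceil n^{j/(d(j-1+2\rho))}\rceil$ and $m=J^d$, so that $m\ge n$. In each of the $m$ $A$-slabs place three disjointly supported translates of a fixed smooth bump function of $x_A$, of height 1 and rescaled by $1/J$. A suitable linear combination $\varphi_i$ of the three bumps in slab $i$ satisfies
$$\int p_0\varphi_i=\int p_0\sigma\varphi_i=0.$$
Normalize its coefficient vector to have $\ell^j$-norm 1. Then $|\varphi_i|\le1$, and $\sum_i\varphi_i^j$ has the same positive average on every slab, independently of $J$. As $J\to\infty$, this sum converges weak* in $L^\infty$ to that constant.

Let $\delta=c_0m^{-\alpha}$ and $\varepsilon=c_1m^{-\beta}$, where $0<c_1\le c_0\le1/4$. For $(\xi_i,\tau_i)\in[-1,1]^2$ put
$$p=p_0\Big(1+\sum_i(\delta\xi_i+\varepsilon\tau_i\sigma)\varphi_i\Big)=p_0\,a\,w,$$
where
$$a=1+\delta\sum_i\xi_i\varphi_i,\qquad w=1+\varepsilon\sigma\sum_i\frac{\tau_i\varphi_i}{1+\delta\xi_i\varphi_i}.$$

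These densities belong to $\mathscr P$ if $c_0$ is small. For $\mathscr P_s$, this follows from $\|p-p_0\|_{C^s}\le Cc_0$ and Proposition 2.2(a). For $\mathscr P_{s,t}$, suppose that $A$ is the block $x$. We have $\|w-1\|_{C^s}\le Cc_1$, and $a-1$ has norm at most $Cc_0$ in $C^t$ (in $L^\infty$ if $t=0$). Membership then follows from $\int a=1$ and the formulas
$$p_1=a\int w\,dy,\qquad p_2=\int aw\,dx,\qquad h=\frac{w}{p_2\int w\,dy}.$$

Since $\ln a\in F$, (2.1) gives $\theta(p)=\theta(p_0w)$. By Proposition 2.2,
$$\Delta(p)=\varepsilon\sum_i\tau_i\int\frac{p_0\sigma\psi_{p_0}\varphi_i}{1+\delta\xi_i\varphi_i}+O(\varepsilon^2). \tag{4.12}$$

*The priors.* Under both priors the pairs $(\xi_i,\tau_i)$ are independent. Under $\pi_0$ they are uniform. Under $\pi_1$ they have density $1+\tau\ell(\xi)$ relative to the uniform law, where $\ell$ is the Legendre polynomial of degree $j-1$, so that $|\ell|\le1$.

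The two expectations of $\xi^b\tau^{b'}$ agree unless $b\ge j-1$ and $b'\ge1$. They differ for $\xi^{j-1}\tau$. Expanding (4.12) in powers of $\delta$, we obtain, for large $n$,
$$|E_{\pi_1}\Delta|\ge c\,\varepsilon\delta^{j-1}-C(\varepsilon\delta^j+\varepsilon^2),\qquad (E_{\pi_0}\Delta^2)^{1/2}\le C(\varepsilon m^{-1/2}+\varepsilon^2). \tag{4.13}$$
The constants here do not depend on $c_0$ or $c_1$.

*The divergence.* The probability of each slab is the same for all our densities and is at most $B/m$. Condition on the slabs in which the observations fall, and let $n_i$ be the count in slab $i$. Both mixtures then factor over the slabs.

In slab $i$, the likelihood relative to $p_0$ is a product of $n_i$ factors, each at least $1/2$. Expand this product in $\xi_i$ and $\tau_i$. Its two prior expectations coincide if $n_i<j$, and they differ by at most $3^{n_i}\varepsilon\delta^{j-1}$ otherwise. Hence
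$$1+\chi^2\le E\prod_i\big(1+m^{-2\rho}18^{n_i}1_{\{n_i\ge j\}}\big).$$

Multinomial counts are negatively associated, so the expectation of this product of increasing functions is at most the product of the expectations [Joag-Dev and Proschan (1983)]. Since $m\ge n$,
$$E\Big[18^{n_i}\binom{n_i}{j}\Big]\le\binom nj\Big(\frac{18B}m\Big)^j\Big(1+\frac{17B}m\Big)^n\le C\Big(\frac nm\Big)^j .$$
Therefore $1+\chi^2\le\exp(Cn^jm^{1-j-2\rho})\le C'$.

Insert this and (4.13) in (4.11). Choose $c_0$ small, and then $c_1/c_0^{j-1}$ small. Because $(j-1)\alpha\le\beta<1/2$, the term $c\,\varepsilon\delta^{j-1}$ absorbs all the error terms for large $n$. Thus $R\ge c'm^{-\rho}$, as required. □

**Proof of Theorem 3.1(b).** The upper bound follows from (3.1). The lower bound follows from Lemma 4.3, with $j=2$ and $\rho=2\beta$ when $\beta<1/4$. □

**Proof of Theorem 3.4.** All the lower bounds follow from Lemma 4.3. For (b), take $j=2$. For (c) with $\beta<1/2$, take $\alpha=0$ and note that $j\beta/(j-1+2\beta)\to\beta$ as $j\to\infty$.

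For the upper bounds, fix $\eta\in(0,1)$ and put $m=n^{1-\eta}$. We construct an estimator whose root mean square error is at most
$$C_\eta\big(n^{-1/2}+m^{-\alpha-\beta}\big), \tag{4.14}$$
and which is asymptotically linear when $m^{-\alpha-\beta}=o(n^{-1/2})$. Taking $\eta$ small then proves (a) and (c). The sample is split as in the proof of Theorem 3.1.

*An approximating functional.* Let $P=P_m$. Let $P^+$ and $P^-$ be the projections on the same grid with polynomial degrees $2\lfloor s\rfloor$ and $\lfloor t\rfloor$. For $g\in X$ with marginals $g_1,g_2$, define an operator on $V_m$ by $G_gv=P((g_1\otimes g_2)v)$. Wherever the expressions make sense, put
$$h_g=G_g^{-1}Pg,\qquad w_g=P^-(g_1\otimes g_2),$$
$$\Psi_0(g)=\theta(h_g),\qquad \Psi_1(g)=\psi_{h_g}/w_g,\qquad \Psi_2(g)=h_g\Psi_1(g).$$
All of these depend on $g$ only through $P^+g$. Finally, let
$$\Phi(g)=\Psi_0(g)+\int\Psi_1(g)\,g-\int\Psi_2(g)\,g_1\otimes g_2 . \tag{4.15}$$

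Let $p\in\mathscr P_{s,t}$. On each cell, $G_p$ acts on a polynomial space of fixed dimension and has eigenvalues at least $B^{-2}$. So $G_p^{-1}P$, like $P$, is uniformly bounded on $L^1$, $L^2$, $L^\infty$ and $X$. Since
$$h_p-Ph=G_p^{-1}P\big((h-Ph)\,p_1\otimes p_2\big),$$
we have $\|h_p-h\|_\infty\le Cm^{-\beta}$. Also $\|w_p-p_1\otimes p_2\|_\infty\le Cm^{-\alpha}$, and $w_p$ is bounded away from zero for large $m$. For $t=0$ the latter holds because $P^-$ averages over cells. It follows that
$$\Phi(p)=\theta(h_p)+\int\psi_{h_p}(h-h_p)\frac{p_1\otimes p_2}{w_p}=\theta(p)+O(m^{-\alpha-\beta}), \tag{4.16}$$
where we used (2.4) and $\alpha\le\beta$.

*Holomorphic bounds.* Fix $\hat p\in\mathscr P_{s,t}$, with corresponding function $\hat h$, and use the extension of $\theta$ around $\hat h$. Let $g$ range over a sufficiently small $\|\cdot\|_*$-ball around $\hat p$, of radius independent of $m$.

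On this ball, $g_1\otimes g_2$ is uniformly close to $\hat p_1\otimes\hat p_2$. Hence the cellwise bounds on $G_g^{-1}$ and $1/w_g$ persist, and $\|h_g-\hat h\|_*\le\delta_0/4$. The $\Psi_i$ are therefore holomorphic on the ball, and
$$|\Psi_0|+\|\Psi_1\|_\infty+\|\Psi_2\|_*+m^{-1/2}\|\Psi_2\|_2\le C. \tag{4.17}$$
For the last term, note that with two blocks every $v\in V_m$ satisfies $\|v\|_\infty\le Cm\|v\|_*$. Thus $\|h_g\|_2^2\le\|h_g\|_1\|h_g\|_\infty\le Cm$.

Let a dot denote the derivative in a direction $v$ with marginals $v_1,v_2$. Then
$$\dot h_g=G_g^{-1}P\big(v-h_g(v_1\otimes g_2+g_1\otimes v_2)\big), \tag{4.18}$$
so $\|\dot h_g\|_1\le C\|v\|_1$. For any $g'\in X$, the product form of $w_g$ gives $\|g'\dot w_g\|_1\le C\|v\|_1\|g'\|_*$. The same bound holds with the derivative of $\psi_{h_g}$ in place of $\dot w_g$, by (2.4) and the symmetry of $D^2\theta$. The product rule now yields
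$$|\dot\Psi_0|+\|\dot\Psi_1\|_1+\|\dot\Psi_2\|_1\le C\|v\|_1 \tag{4.19}$$
throughout the ball. Regarded as functions of $P^+g$, the $\Psi_i$ satisfy (4.17) and (4.19) on a ball around $P^+\hat p$ in the range of $P^+$.

*The pilot.* Since $h$ varies by $O(m^{-\min(s,1)/d})$ on each cell, $P^+p$ differs from $h\,P^+(p_1\otimes p_2)$ by at most that order. Estimate the two factors of $P^+(p_1\otimes p_2)$ by their empirical versions. Each involves $O(n^{1-\eta})$ cells, so Bernstein's inequality gives uniform error $O(n^{-\eta/4})$. Estimate $h$ by the ratio of the joint histogram to the product of its marginals, on a grid with about $n^{1/4}$ cells. The population ratio is a weighted cell average of $h$, so the uniform error is again a negative power of $n$.

These bounds fail with probability $O(n^{-a})$ for every $a$. Fix a finite subset of $\mathscr P_{s,t}$ whose images under $P^+$ form a $1/n$-net of $P^+\mathscr P_{s,t}$. Choose $\hat p$ in this subset with $P^+\hat p$ nearest to the product of the three estimates. Outside the exceptional event,
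$$\|P^+(\hat p-p)\|_\infty\le Cn^{-\gamma} \tag{4.20}$$
for some $\gamma>0$.

*The estimator.* In (4.15), replace each $\Psi_i$ by its Taylor polynomial in $P^+g$ at $P^+\hat p$, of fixed degree at least $1/\gamma$. Call the resulting polynomial $Q$, and use $\hat Q$. We always have $|Q(p)|\le C$. Under (4.20), the bounds (4.17) and (4.19) give
$$|Q(p)-\Phi(p)|+\|\nabla Q(p)-\nabla\Phi(p)\|_\infty\le C/n .$$

Every reduced kernel of $Q$ of order $j\ge1$ satisfies $\|\kappa\|_2^2\le Cm^{j-1}$. To see this, count how many of its $j$ variables enter without the projection $P^+$, and apply Cauchy's estimates.

- If there are none, (4.19) gives (4.2), and Lemma 4.2 applies.
- If there is one, the bound on $\|\Psi_1\|_\infty$ or on $\|\Psi_2\|_*$ gives (4.2) with that variable in the first place.
- If there are two, the kernel is a derivative of $\Psi_2$, evaluated at the $x$-coordinate of one variable and the $y$-coordinate of the other. The $L^2$ bound in (4.17) and $j-2$ applications of Lemma 4.1 give $Cm\cdot m^{j-2}$.

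Thus the first-order term of (4.3) has mean square $O(1/n)$, and the other terms have mean square $O(m/n^2)=o(1/n)$. With (4.16), this proves (4.14).

*The influence function.* It remains to show that $\nabla\Phi(p)\to\psi_p$ in $L^2$ for fixed $p$. Differentiating (4.15), we find
$$\begin{aligned}D\Phi(p)[v]={}&\int\Psi_1\,\big(v-h_p(v_1\otimes p_2+p_1\otimes v_2)\big)\\&+\int\psi_{h_p}\Big(1-\frac{p_1\otimes p_2}{w_p}\Big)\dot h_p+\int\dot\Psi_1\,(h-h_p)\,p_1\otimes p_2 .\end{aligned}$$

The last integral is $O(m^{-\beta})\|v\|_1$, by (4.19). Since $h_p$ is uniformly bounded, (4.18) gives $\|\dot h_p\|_2\le C\|v\|_2$. Moreover $w_p\to p_1\otimes p_2$ in $L^2$, also when $t=0$. So the middle integral is $o(1)\|v\|_2$.

In the first integral, $\Psi_1\to\psi_p$ in $L^2$ and $h_p\to h$ uniformly. Up to $o(1)\|v\|_2$, that integral equals
$$\int\psi_pv-\int p\,\psi_p\Big(\frac{v_1}{p_1}+\frac{v_2}{p_2}\Big)=\int\psi_pv,$$
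because both marginals of $p\psi_p$ vanish. This completes the proof. □

**Remarks.**

(a) Proposition 2.2 gives $\|q_{\tilde p}-q_p\|_\infty\le C\|\tilde p-p\|_\infty$ for densities $\tilde p$ uniformly close to a regular $p$. The procedure suggested by Rüschendorf (1995), which projects a kernel estimate, therefore inherits any uniform rate of convergence of that estimate. We do not claim that it attains the rates of Section 3.

(b) The proof of (3.1) uses only that the functional is bounded and holomorphic with a bounded holomorphic gradient in $L^\infty$. The minimum discrimination information $I(q_p|p)=\int ru_p$ has gradient $-e^{u_p}$. Hence (3.1) holds for it as well, with influence function $1-q_p/p$.

(c) We have not determined the minimax exponent in $\mathscr P_{s,t}$ for $0<t<s$ and $s+t<d/2$. By (4.14), it is at least $(s+t)/d$. Lemma 4.3 with $j=4$ shows that the bound of Theorem 3.4(b) is not sharp when $t$ is small. Efficiency on the boundaries $s=d/4$ and $s+t=d/2$, and densities with zeros, are also not treated here.
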